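# The Optimal Trade-off for Deterministic Composable k–Median Synopses in General Metric Spaces

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A synopsis is *composable* if the synopses of two data sets can be combined into a synopsis of their union. Hierarchical clustering gives composable k–median synopses that store about $kN^\tau$ of the $N$ input points and have approximation factor $2^{O(1/\tau)}$. We determine the best possible trade-off for deterministic synopses that access a general metric only through distances between stored points. Let $n=N/k$. With $\sigma k$ stored points, where $\log^3 n\le\sigma\le n$, the logarithm of the optimal factor is

$$\Theta\left(\sqrt{\log n\cdot\log\left(1+\frac{\log n}{\log^2\sigma}\right)}\right).$$

At both ends of this range the answer is sharper. For polylogarithmic $\sigma$ the factor is $\exp\big((1+o(1))\sqrt{\ln n\ln\ln n}\big)$, and a new polynomial-time combination rule attains it. For $\sigma=n^\tau$, with $1/\tau$ fixed and not an integer and with running time unrestricted, it tends to $3^{\lceil 1/\tau\rceil}-1$. The results extend to k–means. Given polylogarithmically more memory and polynomially bounded distances, the new rule also answers window queries. As a consequence, a deterministic composable $O(\log N)$-approximation for 1–median must store $N^{\Omega(1/\log\log N)}$ points, although $O(\log N)$ points suffice over a sliding window.

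## 1. INTRODUCTION

Many algorithms for massive data summarize pieces of the input separately and then combine the summaries. The pieces may be intervals of a stream, files on different machines, or readings in the subtrees of a sensor network. The order of combination is often imposed from outside, so a synopsis must stay small and accurate under every order.

Babcock, Datar, Motwani, and O'Callaghan [2] built sliding-window algorithms for variance and k–median from such synopses. The two statistics behave very differently under combination. The count, mean and variance of a set of numbers combine exactly. Their k–median synopsis, which follows Guha, Mishra, Motwani, and O'Callaghan [13], repeatedly clusters weighted medians into fewer medians and loses a constant factor each time. With $N^\tau$ medians per level there are $1/\tau$ levels, and the factor is $2^{O(1/\tau)}$. Babcock et al. asked whether polylogarithmic space can suffice.

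Randomized algorithms have since answered that question. They leave open what the original method can achieve. That method needs no randomness and assumes nothing about the data beyond a distance function. Must its losses multiply from level to level, or is there a better way to combine synopses?

We show that the losses must multiply at first, at a rate of exactly 3 per level. When there are many more than $\sqrt{\log n}$ levels, however, a better rule exists. With polylogarithmically many points per center it improves the hierarchical bound of $2^{O(\log n/\log\log n)}$ to $\exp\big((1+o(1))\sqrt{\ln n\ln\ln n}\big)$. This is optimal, including the constant in the exponent.

One observation explains both bounds. Suppose a median is known to be close to a subset of the points it represents. If the median is far from the optimal centers, then so is the subset, and the optimal solution pays for it. Once the accumulated error is $R$ times the optimum, a subset with a $1/R$ fraction of the weight is a good enough witness. Our rule makes a median keep an old witness while its weight grows by a factor of about $R$, and during that time the losses only add. Conversely, once the witnesses are much smaller than a $1/R$ fraction, an adversary can move them away from the optimal centers at negligible cost.

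### 1.1 Related Work

Composable synopses are called *mergeable summaries* by Agarwal et al. [1]. Feldman et al. [11] showed that a deterministic streaming algorithm for a symmetric total function can be made composable. They also constructed problems showing that this fails under a promise, or when several outputs are allowed. We obtain a separation for a standard clustering problem, in the distance-oracle model.

With randomization, constant-factor k–median needs only $\mathrm{poly}(k,\log N)$ space on streams [7] and, for polynomially bounded distances, on sliding windows [5, 15]. Sampled coresets [8] give randomized composable synopses of comparable size. If a finite metric space is known in advance, such coresets can also be found by exhaustive search. Our lower bounds therefore need both determinism and oracle access, and we do not improve on the randomized algorithms.

Deterministic algorithms with access to the *whole* input avoid the exponential loss. Chang [6] showed that the best factor for 1–median with $O(N^{1+\tau})$ distance queries is $2\lceil1/\tau\rceil$. Costa and Farokhnejad [9] gave an $O(\log(N/k))$-approximation for k–median in $\tilde O(Nk)$ time. They remark that exponential growth appears unavoidable when the input is repeatedly replaced by weighted medians. Our results show how far that is true.

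We take the hierarchy from [3, 13], and the practice of storing a weight and a cost bound with each median from [2]. Planting a good center after all queries have been answered is the plan of the lower bound in [6]. For windows we use reductions that preserve every suffix, as in [4, 15], and leave the newest items unmerged, as in [10]. The new ingredients are the rule for choosing surviving medians and the multi-stage adversary that matches it.

### 1.2 Model and Summary of Results

Fix a constant $z\ge1$. For a multiset $X$ in a metric space $(M,d)$ and a set of centers $C\subseteq M$, let

$$\mathrm{cost}(X,C)=\Big(\sum_{x\in X}d(x,C)^z\Big)^{1/z}.$$

Let $\mathrm{OPT}(X)$ be the least cost of $k$ centers from $M$. The case $z=1$ is k–median, and for $z=2$ the squared cost is the k–means objective. Hidden constants depend only on $z$, and $\log$ is to base 2.

A *synopsis* consists of some input points and auxiliary information. Its *size* is the number of points it stores. A *composable scheme* has three deterministic procedures. The first creates the synopsis of a single point, the second combines the synopses of two disjoint data sets, and the third reports at most $k$ stored points as centers. A procedure sees only its arguments and may ask for the distance between any two points stored in them. Points may have names, but names carry no information about distances.

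Our lower bounds allow unlimited time and auxiliary information. Our algorithms keep $O(1)$ real numbers per stored point.

PROBLEM 1 (**Composable clustering**). *Find a scheme of size at most $s$ whose reported centers cost at most $\alpha\cdot\mathrm{OPT}(X)$, for every metric space, every multiset $X$ of at most $N$ points, and every order of combination.*

From now on $\alpha$ denotes the best achievable factor. We write

$$n=\frac Nk,\quad \sigma=\frac sk,\quad \ell=\log n,\quad v=\log\sigma,\quad \Phi=\sqrt{\ell\,\log(1+\ell/v^2)}.$$

We assume that $n$ exceeds a suitable constant. Limits are taken as $n\to\infty$ and are uniform in $k$.

Our main result (Theorem 3) is that $\log\alpha=\Theta(\Phi)$ for $\ell^3\le\sigma\le n$. If also $v=o(\sqrt\ell)$, then $\log\alpha=(1+o(1))\Phi/\sqrt z$. Theorem 4 gives the exact limit of $\alpha$ for $\sigma=n^\tau$ when $1/\tau$ is not an integer. Theorem 5 separates composable schemes from sliding-window algorithms.

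PROBLEM 2 (**Composable windows**). *Each point also has a timestamp, and nonzero distances lie in $[1,\Delta]$. The reporting procedure receives a cutoff and must cluster the* active *points, those whose timestamp is at least the cutoff.*

The combined data sets may overlap in time, as in distributed streams [12]. An ordinary sliding window is handled by combining the synopses of the current and previous blocks of arrivals. Theorem 2 achieves the upper bounds of Theorem 3 for Problem 2 when $\sigma\ge\log^9(N\Delta)$.

## 2. A COMPOSABLE SYNOPSIS

For a set $Y$ of points with weights $w$, write $\|f\|_Y=(\sum_{y\in Y}w(y)f(y)^z)^{1/z}$. Input points have weight 1. We use Minkowski's inequality freely.

Restricting the centers to lie in $Y$ at most doubles $\mathrm{OPT}(Y)$, since each center can be replaced by its nearest point of $Y$. Local search approximates the restricted problem within a factor $O(z)$ in deterministic polynomial time [14]. We thus have an offline algorithm with a constant factor $\gamma_0\ge1$ relative to $\mathrm{OPT}(Y)$. Put $\gamma=4\gamma_0$.

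### 2.1 Clustering All the Points

We describe and analyze the synopsis for both problems at once. In Problem 1 every point is active and timestamps can be ignored.

**Parameters:** Let $b=\lfloor\sigma^{1/4}\rfloor$ and $H=\lceil\log_b n\rceil$. A number $\lambda\ge2$ and a batch size $B>k$ are fixed later. The levels $0,1,2,\ldots$ are divided into consecutive *epochs*. Epoch $j\ge1$ has

$$m_j=1+\left\lfloor\frac{z(j-1)\log\lambda}{\log(4b)}\right\rfloor$$

levels, so that

$$(4b)^{(m_j-1)/z}\le\lambda^{j-1}.\tag{1}$$

Let $J$ be the epoch containing level $H$.

**Data Structure:** A synopsis holds fewer than $B$ *medians* at each level. A median $y$ is an input point that represents a multiset $X(y)$ of input points. It carries:

- its weight $w(y)=|X(y)|$;
- the oldest timestamp in $X(y)$;
- a *radius* $\rho(y)$;
- a *key* $\kappa(y)$.

An input point is a level-0 median with radius and key zero. A median is active if all of $X(y)$ is active.

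**Combination:** Take the union of the two synopses. For $i=0,1,\ldots$, while level $i$ has at least $B$ medians, remove a batch of $B$ of them and apply Algorithm 1.

---

**Algorithm 1 (Reduce):** the batch has level $i$, which lies in epoch $j$.

1. Partition the batch into *cells*, each with a center, and partition the cells into *groups*, so that Invariant 1 holds. Let $\delta(y)$ be the distance from $y$ to the center of its cell.
2. In each group $G$ choose the *survivor* $y_G$ that minimizes $\kappa(y)^z+\delta(y)^z/m_j$.
3. Replace $G$ by one median of level $i+1$, located at $y_G$ and representing $\bigcup_{y\in G}X(y)$. Its weight is $w(G)=\sum_{y\in G}w(y)$ and its radius is
$$w(G)^{-1/z}\big(\|\rho\|_G+\|d(\cdot,y_G)\|_G\big).$$
4. If level $i+1$ begins an epoch, the new median's key is its radius. Otherwise its key is $\kappa(y_G)$.

---

Call a group active if all its members are active.

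INVARIANT 1. *The partition of every batch has the following properties.*

*(a) There are at most $B/b$ groups. Each has at most $2b$ members, whose weights are within a factor 2 of one another.*

*(b) For every cutoff, the active part $A$ of the batch satisfies $\|\delta\|_A\le\gamma\,\mathrm{OPT}(A)$.*

*(c) For every cutoff and every cell, the weight of its active medians is at most $1+1/H$ times the weight of its active groups.*

By (a), at most $N/b^i$ medians of level $i$ are ever created. Hence level $H$ is never reduced, and the size is at most $(H+1)B$. All weights are at most $(2b)^H\le n^4$, so $\lfloor\log w\rfloor$ takes at most $5\ell$ values.

For Problem 1, cluster the batch with the offline algorithm. Split each cluster into cells according to $\lfloor\log w\rfloor$, keeping the cluster's center. Cut each cell into groups of $2b$ members and at most one smaller group. With $B=2b\lceil5k\ell\rceil$ there are at most $B/(2b)+5k\ell\le B/b$ groups. Properties (b) and (c) are immediate.

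Step 3 and the triangle inequality maintain a second invariant.

INVARIANT 2. *Every median $y$ satisfies $\|d(\cdot,y)\|_{X(y)}\le w(y)^{1/z}\rho(y)$.*

**Estimation:** Run the offline algorithm on the weighted active medians of the synopsis and report its centers.

For the analysis, fix the order of combination and the cutoff. Let $\mathrm{OPT}$ be the optimal cost of the active points, and let $r(x)$ be the distance from $x$ to their optimal centers. Let $Y_i$ consist of all active level-$i$ medians ever created. Define

$$R_i=\|r\|_{Y_i},\qquad M_i=\|\rho\|_{Y_i},\qquad K_i=\|\kappa\|_{Y_i}.$$

Let $E_i$ be the norm of $\delta$ over the members of $Y_i$ that were reduced. Let $D_i=(\sum_G w(G)\delta(y_G)^z)^{1/z}$, where $G$ ranges over the active groups of level $i$. These groups produce exactly the medians of $Y_{i+1}$.

The members of a group share a center, so $d(y,y_G)\le\delta(y)+\delta(y_G)$. With Invariant 1(b) and Step 3, this gives

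$$E_i\le\gamma R_i,\qquad M_{i+1}\le M_i+E_i+D_i.\tag{2}$$

LEMMA 1. *If level $i$ lies in epoch $j$, then $R_i\le K_i+\lambda^{j-1}\mathrm{OPT}$.*

PROOF. Trace $y\in Y_i$ back through survivors to a median $y_0$ at the first level of the epoch. Then $y_0$ has the same location as $y$, and $\rho(y_0)=\kappa(y)$. The set $X(y_0)\subseteq X(y)$ is the witness for $y$. By Invariant 1(a), $w(y)\le(4b)^{m_j-1}w(y_0)$.

Every $x\in X(y_0)$ satisfies $r(y)\le d(y,x)+r(x)$. Invariant 2 therefore gives

$$r(y)\le\kappa(y)+w(y_0)^{-1/z}\|r\|_{X(y_0)}.$$

Take norms over $Y_i$. The witnesses are disjoint and active, so the last term has norm at most $(4b)^{(m_j-1)/z}\,\mathrm{OPT}$. Now apply (1). □

LEMMA 2. *There is a constant $c_0$ such that, if $\lambda\ge c_0m_J$, then*
$$\sum_i(R_i+E_i+D_i)\le2\lambda^J\,\mathrm{OPT}.$$

PROOF. Consider epoch $j\le J$. Let $i_0$ be its first level, $m=m_j$, and $P=\lambda^{j-1}\mathrm{OPT}$. Assume inductively that $M_{i_0}\le P$, which holds for $j=1$ because $M_0=0$. By Step 4, $K_{i_0}=M_{i_0}$.

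Let $\hat K_i^z=\sum_G w(G)\kappa(y_G)^z$, summed over the active groups of level $i$. Thus $\hat K_i=K_{i+1}$ unless $i$ is the last level of the epoch. In Step 2 the minimum is at most the weighted average, so

$$\hat K_i^z+D_i^z/m\le K_i^z+E_i^z/m.\tag{3}$$

By (2) and Lemma 1, $E_i^z\le(2\gamma)^z(K_i^z+P^z)$. Hence $K_i^z+P^z$ grows by a factor of at most $1+(2\gamma)^z/m$ per level within the epoch. The epoch has $m$ levels, so $K_i$, $R_i$ and $E_i$ are all $O(P)$ throughout it.

Now sum (3) over the epoch. The keys telescope, leaving

$$\sum_i D_i^z\le mK_{i_0}^z+\sum_iE_i^z=O(mP^z).$$

Hölder's inequality gives $\sum_iD_i=O(mP)$. For a suitable constant $c_0$, the sum over the epoch therefore satisfies

$$P+\sum_i(R_i+E_i+D_i)\le c_0mP\le\lambda^j\,\mathrm{OPT}.$$

By (2), the left side bounds $M_{i_0+m}$, which completes the induction. Summing over $j\le J$ proves the lemma. □

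LEMMA 3. *If $\lambda\ge c_0m_J$, the reported centers $C$ cost at most $6\gamma\lambda^J\,\mathrm{OPT}$.*

PROOF. Let $Z_i$ consist of $Y_i$ and the active medians of lower levels that were never reduced. Put $F_i=\|d(\cdot,C)\|_{Z_i}$. Then $F_0$ is the cost to be bounded. The set $Z_H$ is the input to the estimation step, so $F_H\le\gamma\sum_iR_i$.

We pass from $Z_i$ to $Z_{i+1}$ in three steps. Move each reduced member of $Y_i$ to the center of its cell. Then discard the weight that does not belong to active groups. Finally, move the weight of each active group to its survivor. By Invariant 1(c),

$$F_i\le E_i+(1+1/H)(F_{i+1}+D_i).$$

Since $(1+1/H)^H<3$, we get $F_0\le3\gamma\sum_i(R_i+E_i+D_i)$. Apply Lemma 2. □

THEOREM 1. *For $\ell^3\le\sigma\le n$, Problem 1 has a polynomial-time scheme with factor $2^{O(\Phi)}$. If $v=o(\sqrt\ell)$, the factor is at most $2^{(1+o(1))\Phi/\sqrt z}$.*

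PROOF. The size is $O(kb\ell^2)=O(k\sigma^{11/12})\le s$. The first $J-1$ epochs contain at most $H$ levels. Since $m_j\ge1$ and $m_j\ge z(j-1)\log\lambda/\log(4b)$,

$$J\le H+1\qquad\text{and}\qquad J\le2+\sqrt{\frac{2H\log(4b)}{z\log\lambda}}.\tag{4}$$

Let $\xi=1+\ell/v^2$. We have $H=O(\ell/v)$ and $\log b=\Theta(v)$, so (4) gives $m_J=O(\sqrt\xi\log\lambda)$. Hence $\lambda=c_1\sqrt\xi\log(2\xi)$ satisfies $\lambda\ge c_0m_J$ for a large enough constant $c_1$. By Lemma 3, the logarithm of the factor is at most $J\log\lambda+O(1)$.

If $\xi\le2$, then $\lambda=O(1)$ and $J=O(\ell/v)$, while $\Phi\ge\ell/v\ge1$. If $\xi>2$, then (4) gives

$$J\log\lambda\le O(\log\ell)+\sqrt{2H\log(4b)\log\lambda/z}=O\big(\sqrt{\ell\log\xi}\big)=O(\Phi).$$

When $v=o(\sqrt\ell)$, both $b$ and $\xi$ tend to infinity. Then $H\log(4b)=(1+o(1))\ell$ and $\log\lambda=(\tfrac12+o(1))\log\xi$, which gives the sharper bound. □

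### 2.2 Clustering a Window

For Problem 2 we need only supply a partition that satisfies Invariant 1 for all cutoffs. Sort the batch from newest to oldest, so that its active part is always a prefix.

Run the offline algorithm on every prefix. Let $f(p)$ be the least cost it obtains on a prefix of length at least $p$. Then $f$ is nondecreasing, and $f(p)$ is at most $\gamma_0$ times the optimum for the first $p$ medians. Its values lie in $\{0\}\cup[1,N\Delta]$.

Cut the batch into maximal segments on which $f$ is zero or $\lfloor\log f\rfloor$ is constant. There are at most $L+2$ segments, where $L=\log(N\Delta)$. Cluster a segment ending at position $p$ with the centers that attain $f(p)$. The cost bounds for successive segments grow geometrically, so the norm of $\delta$ over any prefix of length $p$ is at most $4f(p)$. This is property (b).

Split each cluster of each segment into cells according to $\lfloor\log w\rfloor$. In each cell, make the newest $4bH$ medians singleton groups. Cut the remainder, in order, into groups of $2b$ and at most one smaller group. A cutoff splits at most one group of a cell. If it does, all $4bH$ singletons are active, and the split group has at most $1/H$ times their weight. This is property (c).

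At most $g_0=\lceil5k\ell(L+2)\rceil(4bH+1)$ groups have fewer than $2b$ members, so $B=2bg_0$ gives property (a). The size is $O(kb^2L^4)$, which is at most $s$ when $\sigma\ge L^9$. The rest of the proof of Theorem 1 is unchanged, and we obtain the following.

THEOREM 2. *For $\log^9(N\Delta)\le\sigma\le n$, Problem 2 has a polynomial-time scheme that achieves the factors of Theorem 1 for every cutoff.*

## 3. THE LIMITS OF COMPOSITION

### 3.1 The Adversary

Fix a scheme of size $s\ge k$ and a number $\epsilon\in(0,1)$. Fix also positive integers $t,J,m_1,\ldots,m_J$ with $\sum_jm_j\le\ell$; these are unrelated to the parameters of Section 2. Put

$$a_j=(2t+1)^j,\qquad h_j=m_1+\cdots+m_j,\qquad q=\sigma\ell/\epsilon,\qquad\Gamma=ka_J^2,$$

with $a_0=1$ and $h_0=0$. Let $q_j=q$ for $j<J$, and let $q_J=1$.

We first run the scheme and answer its queries. We then build a metric space that agrees with the answers.

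**Combination order:** Synopses are combined along a complete binary tree of height $h_J$. Each leaf holds $k$ new points, whose synopses are combined in any order. There are $N'=k2^{h_J}\le N$ points in all. *Stage* $j$ consists of the heights in $(h_{j-1},h_j]$.

**Families:** The points below a node are divided into $k$ equal *families*, labeled $1,\ldots,k$. At a leaf the families are single points. At an internal node we unite the families of its two children that have the same label.

The scheme might spend most of its memory on a few families, and we give up on those. Initially all labels are *live*. At each positive height, the $\nu=\lfloor\epsilon k/\ell\rfloor$ largest live labels *retire*. Once the synopsis of a node has been computed, we permute the live labels at that node so that the $\nu$ live families with the most stored points receive the retiring labels.

A family that remains live thus has at most $s/(\nu+1)\le q$ stored points. At most $\epsilon k$ labels ever retire. Each family at the root either is live or had all its pieces retired at one common height.

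**Answers:** Points in different families are at distance $\Gamma$. Suppose two points first join the same family at a node of height $i$. Let $j$ be the stage of $i$, or the stage in which the label retired if it retired below height $i$. The pair has *type* $j$, and its distance is $2a_{j-1}$.

Within a family, this distance is a nondecreasing function of the height of the lowest common ancestor. The answers therefore form a metric on each family.

**The final metric:** Let $F$ be a family at the root. If $F$ is live, put $J_F=J$. If it retired in stage $j$, put $J_F=j-1$.

A reported center in a live family has *rank* $J$. Any other point $y\in F$ has as its rank the largest $j\le\min(J_F,J-1)$ such that $y$ is stored at its ancestor of height $h_j$, or 0 if there is no such $j$. Put $a(y)=a_{\mathrm{rank}(y)}$.

Join two points of $F$ by an edge if they are stored in the two children of their lowest common ancestor. The length of the edge is the distance given above. Discarded points never return, so every queried pair in $F$ is an edge. Both ends of an edge of type $j$ have rank at least $j-1$.

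Let $d_F$ be the shortest-path distance in this graph, possibly infinite, and define

$$r(x)=\max_{y\in F}\big(a(y)-d_F(x,y)\big).$$

Add a new point $c_F$, which is not an input point, and join it to each $x\in F$ by an edge of length $r(x)$. Within $F\cup\{c_F\}$, let $d$ be the resulting shortest-path distance. Between different such sets, let $d=\Gamma$.

LEMMA 4. *The function $d$ is a metric that agrees with every answer, and $d(x,c_F)=r(x)$ for $x\in F$.*

PROOF. By definition, $1\le a(x)\le r(x)\le a_J$ and $r(x)\le r(y)+d_F(x,y)$. Hence $d(x,c_F)=r(x)$, and

$$d(x,y)=\min\{d_F(x,y),\,r(x)+r(y)\}\qquad(x,y\in F).$$

Each set $F\cup\{c_F\}$ has diameter at most $2a_J\le\Gamma$, so $d$ is a metric.

Let $xy$ be an edge of type $j$. Edge lengths come from a metric, so $d_F(x,y)=2a_{j-1}$. Also $r(x)+r(y)\ge a(x)+a(y)\ge2a_{j-1}$. Thus $d(x,y)=2a_{j-1}$, as answered. □

Since the scheme is deterministic, it behaves on this fixed metric exactly as it did against the adversary. It remains to show that the planted centers are cheap.

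LEMMA 5. *If $F$ contains at most one reported center, then $\|r\|_F\le\beta|F|^{1/z}$, where*

$$\beta^z=1+\sum_{j=1}^J q_j\,(2q\ell)^{t-1}\,2^{-m_j}\,a_j^z.$$

PROOF. Suppose $r(x)>1$. Among the points attaining the maximum in $r(x)$, let $y$ be one closest to $x$ in $d_F$. Its rank $j$ satisfies $1\le j\le J_F$, and $r(x)\le a_j$. A shortest path from $y$ to $x$ has length less than $a_j$, so it has no edge of type greater than $j$.

The path also has fewer than $t$ edges of type $j$. Otherwise, let $y'$ be the far end of the $t$-th such edge. Then $d_F(y,y')\ge2ta_{j-1}=a_j-a_{j-1}$ and $a(y')\ge a_{j-1}$. So $y'$ also attains the maximum and is closer to $x$, a contradiction.

We now count the points $x$ that can arise with a given $j$. Call the part of $F$ below a node of height $h_{j-1}$ a *block*. A node of height $h_j$ has $2^{m_j}$ equal blocks below it, and at most $q_j$ of them contain a point of rank $j$. Edges of type less than $j$ stay inside blocks, and edges of type $j$ stay below this node.

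A block has $m_j\le\ell$ ancestors in stage $j$. At each of them, the other child stores at most $q$ points of $F$, because $j\le J_F$. Hence edges of type $j$ join a block to at most $q\ell$ others.

So at most $q_j(2q\ell)^{t-1}$ of the $2^{m_j}$ blocks can be reached from a point of rank $j$ by a path of the kind above. Charge $a_j^z$ to each point in these blocks, for every $j$, and charge 1 to every point of $F$. The total is at least $\sum_{x\in F}r(x)^z$. □

LEMMA 6. *The factor of the scheme is at least $(1-\epsilon)a_J/\beta-1$.*

PROOF. Suppose some family $F$ receives no center. The cost is then at least $\Gamma|F|^{1/z}$, while the planted centers cost at most $a_J(k|F|)^{1/z}$. The ratio is at least $a_J$.

Otherwise every family has exactly one center, and $\mathrm{OPT}\le\beta N'^{1/z}$ by Lemma 5. The center $o$ of a live family has $r(o)=a_J$. By the triangle inequality, each point $x$ of that family is at distance at least $a_J-r(x)$ from $o$, and it is at distance $\Gamma$ from the other centers. Live families contain at least $(1-\epsilon)N'$ points. The cost is therefore at least $((1-\epsilon)a_J-\beta)N'^{1/z}$. □

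### 3.2 The Optimal Trade-off

THEOREM 3. *For $\ell^3\le\sigma\le n$, the best factor of a deterministic composable scheme satisfies $\log\alpha=\Theta(\Phi)$. If in addition $v=o(\sqrt\ell)$, then*
$$\log\alpha=(1+o(1))\,\Phi/\sqrt z.$$

PROOF. Theorem 1 gives the upper bounds. For the lower bounds take $\epsilon=1/2$, and let $u=\log(2q\ell)=\log(4\sigma\ell^2)$. Then $v\le u\le2v$. Put

$$t=\lceil\sqrt\ell/u\rceil,\qquad g=\log(2t+1),\qquad m_j=\lceil tu+zjg\rceil.$$

Let $J\ge0$ be the largest integer with $m_1+\cdots+m_J\le\ell$. Each summand in Lemma 5 is at most $1/(2\ell)$, so $\beta\le3/2$. Lemma 6 gives $\alpha\ge2^{Jg}/3-1$, which is trivial if $J=0$. Since $\alpha\ge1$,

$$\log\alpha\ge A-2g-3,\qquad\text{where }A=(J+2)g.\tag{5}$$

By the maximality of $J$, and because $m_j\le2tu+zjg$,

$$\ell g<2Atu+zA^2/2.\tag{6}$$

**Case 1** ($u\ge\sqrt\ell$): Here $t=1$ and $g=\log3$, so (6) gives $A=\Omega(\ell/u)$. Since $\Phi\le2\ell/v$, we have $A=\Omega(\Phi)$.

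**Case 2** ($u<\sqrt\ell$): Here $tu\le2\sqrt\ell$, so $\ell g<4A\sqrt\ell+zA^2/2$. This implies both

$$A=\Omega(\sqrt{\ell g})\qquad\text{and}\qquad A\ge\sqrt{2\ell g/z}-4\sqrt\ell.$$

Moreover $2g\ge2\log(1+\sqrt\ell/v)\ge\log(1+\ell/v^2)$, so $\sqrt{2\ell g}\ge\Phi\ge\sqrt\ell$. The term $2g=O(\log\ell)$ in (5) is therefore $o(\Phi)$.

If $v=o(\sqrt\ell)$, we are in Case 2 and $\sqrt\ell=o(\Phi)$. Hence $\log\alpha\ge(1-o(1))\Phi/\sqrt z$.

In general we have shown $\log\alpha\ge\Omega(\Phi)-O(1)$. To remove the additive constant, consider the $N$ leaves of a star with unit edges. Any $k$ of them cost $2(N-k)^{1/z}$, while the hub costs $N^{1/z}$. So $\alpha\ge3/2$, and $\log\alpha=\Omega(\Phi)$. □

For $\sigma=\log^cn$ with fixed $c\ge3$, the optimal factor for k–median is thus

$$\exp\big((1+o(1))\sqrt{\ln n\ln\ln n}\big).$$

For the k–means objective, $\sqrt2$ replaces the constant 1. The hard instances have distances in $[1,N^2]$, so Theorem 2 is optimal in the same sense when $\Delta\ge N^2$.

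With polynomial memory, the hierarchy of [2, 13] cannot be improved asymptotically if its subproblems are solved exactly.

THEOREM 4. *Fix an integer $h\ge2$ and a number $\tau$ with $1/h<\tau<1/(h-1)$. If $\sigma=n^\tau$, then $\alpha\to3^h-1$.*

PROOF. For the lower bound, fix $\tau'$ with $\tau<\tau'<1/(h-1)$. Use Lemma 6 with $t=1$, $J=h$ and $\epsilon=1/\ell$. Take $m_j=\lfloor\tau'\ell\rfloor$ for $j<h$, and $m_h=\lfloor(1-(h-1)\tau')\ell\rfloor$. Since $q=n^\tau\ell^2$ and $q_h=1$, every $q_j2^{-m_j}$ tends to zero. Hence $\beta\to1$ and $\alpha\ge3^h-1-o(1)$.

The upper bound follows the analysis of [13]. Let $b=\lceil n^{1/h}\rceil$. Whenever a level below $h-1$ holds $kb$ medians, choose the best $k$ centers among them by exhaustive search. Move all the weight to these centers and promote them to the next level. Level $h-1$ receives at most $N/b^{h-1}\le kb$ medians, so the size is at most $hkb\le s$. To report, choose the best $k$ centers among all stored medians.

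Let $r$ be the distance to the optimal centers, and let $Z_i$ be the weighted set left after all reductions of levels below $i$. The moves at level $i$ have norm at most $2\|r\|_{Z_i}$. Therefore $\|r\|_{Z_{i+1}}\le3\|r\|_{Z_i}$, and $\|r\|_{Z_i}\le3^i\,\mathrm{OPT}$. The reported centers cost at most $2\|r\|_{Z_{h-1}}$ on $Z_{h-1}$. Their cost on the input is thus at most

$$2(1+3+\cdots+3^{h-1})\,\mathrm{OPT}=(3^h-1)\,\mathrm{OPT}.\qquad\square$$

### 3.3 Sliding Windows Are Easier than Composition

A stream algorithm can test a stored candidate against input points that arrive later. A combination step sees only the survivors of earlier steps. Testing on original points makes the losses add, as in the offline algorithm of [9]. A simple version of this idea is enough for a separation.

THEOREM 5. *Let $k=z=1$. A deterministic algorithm storing $O(\log N)$ points maintains an $O(\log N)$-approximate median of every full window of $N$ points. Every deterministic composable scheme with factor $O(\log N)$ has size $N^{\Omega(1/\log\log N)}$.*

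PROOF. For the second claim, apply Theorem 3 with $\sigma$ increased to $\ell^3$ if necessary. It gives $\Phi=O(\log\ell)$. Since $\Phi\ge\min(\sqrt\ell,\ell/v)$, we must have $v=\Omega(\ell/\log\ell)$.

For the first claim, choose $H$ with $N/12<2^H\le N/6$, and cut the stream into runs of $3\cdot2^H$ points. Every full window contains the latest completed run.

In each run, hold a tournament on the dyadic intervals of its first $2^H$ positions. A single position is won by its point. For $j\ge1$, the interval $(a,a+2^j]$ has the *test set* $T=(a+2\cdot2^j,\,a+3\cdot2^j]$. Its winner is whichever of the winners of its two halves has the smaller total distance to $T$. Both candidates are known before $T$ begins. At most three intervals per level are in progress at a time, so $O(\log N)$ points and sums suffice. Report the overall winner of the latest completed run.

Let $r$ be the distance to the optimal center of the window. If $y$ beats $y'$ on $T$, the triangle inequality gives

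$$r(y)\le\min\{r(y),r(y')\}+\frac2{|T|}\sum_{x\in T}r(x).$$

The test sets of one level are disjoint. So the average of $r$ over the winners starts at no more than $\mathrm{OPT}/2^H$ and rises by at most $2\,\mathrm{OPT}/2^H$ per level. The overall winner $y$ therefore costs at most

$$\mathrm{OPT}+Nr(y)\le\big(1+12(2H+1)\big)\,\mathrm{OPT}.\qquad\square$$

## 4. CONCLUSIONS AND OPEN PROBLEMS

We have determined how well deterministic composable synopses can cluster a general metric space under oracle access, for all sizes from $k\log^3(N/k)$ upward. The exponential factor in the synopsis of Babcock et al. is necessary when memory is polynomial. With much less memory it can be improved substantially, but never to a constant.

Two ranges remain unresolved. When $\log\sigma=\Theta(\sqrt{\log n})$, we know $\log\alpha$ only up to a constant factor. When $\sigma<\log^3n$, our lower bound still holds by monotonicity, but Theorem 1 does not apply. In particular, we do not know whether deterministic composable synopses of $O(k)$ points can achieve a factor of $n^{o(1)}$.

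## 5. REFERENCES

[1] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi. "Mergeable Summaries." In *Proc. PODS*, 2012.

[2] B. Babcock, M. Datar, R. Motwani, and L. O'Callaghan. "Maintaining Variance and k–Medians over Data Stream Windows." In *Proc. PODS*, 2003.

[3] J. L. Bentley and J. B. Saxe. "Decomposable Searching Problems I: Static-to-Dynamic Transformation." *Journal of Algorithms*, 1(4), 1980.

[4] V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff, and S. Zhou. "Near Optimal Linear Algebra in the Online and Sliding Window Models." In *Proc. FOCS*, 2020.

[5] V. Braverman, H. Lang, K. Levin, and M. Monemizadeh. "Clustering Problems on Sliding Windows." In *Proc. SODA*, 2016.

[6] C.-L. Chang. "Metric 1-Median Selection: Query Complexity vs. Approximation Ratio." arXiv:1509.05662.

[7] M. Charikar, L. O'Callaghan, and R. Panigrahy. "Better Streaming Algorithms for Clustering Problems." In *Proc. STOC*, 2003.

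[8] K. Chen. "On Coresets for k-Median and k-Means Clustering in Metric and Euclidean Spaces and Their Applications." *SIAM Journal on Computing*, 39(3), 2009.

[9] M. Costa and E. Farokhnejad. "Deterministic k-Median Clustering in Near-Optimal Time." arXiv:2504.15115.

[10] M. Datar, A. Gionis, P. Indyk, and R. Motwani. "Maintaining Stream Statistics over Sliding Windows." In *Proc. SODA*, 2002.

[11] J. Feldman, S. Muthukrishnan, A. Sidiropoulos, C. Stein, and Z. Svitkina. "On Distributing Symmetric Streaming Computations." *ACM Transactions on Algorithms*, 6(4), 2010.

[12] P. Gibbons and S. Tirthapura. "Distributed Streams Algorithms for Sliding Windows." In *Proc. SPAA*, 2002.

[13] S. Guha, N. Mishra, R. Motwani, and L. O'Callaghan. "Clustering Data Streams." In *Proc. FOCS*, 2000.

[14] A. Gupta and K. Tangwongsan. "Simpler Analyses of Local Search Algorithms for Facility Location." arXiv:0809.2554.

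[15] D. P. Woodruff, P. Zhong, and S. Zhou. "Near-Optimal k-Clustering in the Sliding Window Model." In *Proc. NeurIPS*, 2023.
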